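# Regularization After Block Learning for Ill-Conditioned Ultra-High Dimensional Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Feng and Yu obtained sign consistency in Gaussian linear models with $\log p=O(n^{a_1})$, $s=O(n^{a_2})$ and $a_1+2a_2<1$. They assume two irrepresentable conditions, a lower eigenvalue bound, and coefficients much larger than $\sqrt{s\log p/n}$. We give an estimator that needs none of these assumptions. Suppose that the largest covariance eigenvalue and $\|\beta\|_2/\sigma$ grow at most polynomially in $n$. The estimator is then sign consistent if every group of signals contributes variance at least $(2+\epsilon)\sigma^2\log p/n$ and the identifiability margin exceeds a constant multiple of $\sigma^2\log n/n$. The constant 2 and the order $\log n$ are optimal, and exhaustive best subset selection can fail under these conditions. When $\log p\asymp n^{a_1}$ and $a_2<a_1$, the estimator takes $p^{2+o(1)}$ operations. When $a_2>a_1$, a polynomial-time method with the same guarantee would solve 3-SAT with $m$ clauses in time $\exp(m^{c})$ for some $c<1$.

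**Keywords** Best subset selection • Collinearity • Identifiability margin • Retention • Sign consistency

## 1 Introduction

Among exponentially many predictors, some are likely to be nearly collinear, and this is the main obstacle to variable selection. The Lasso recovers the signs of the coefficients under an irrepresentable condition [23, 27]. Screening [6] and retention [24] weaken that condition, and Feng and Yu [7] combine the two in regularization after marginal learning (RAM). Concave penalties replace irrepresentability by bounds on sparse or restricted eigenvalues [15, 25]. For independent predictors, efficient methods reach the optimal signal strength [18], with the exact constant in very sparse models [19].

Much less is known for ill-conditioned designs. Best subset selection needs only an identifiability margin of order $\sigma^2\log p/n$ [8, 9, 20], but it examines about $p^s$ models. Conditional hardness results indicate that efficient methods must pay for poor conditioning in general [8, 14]. Efficient methods with prediction guarantees are available for rescalable covariance matrices [12] and for random supports [2].

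We show that in ultra-high dimension a polynomial *upper* bound on the spectrum is enough. Our method, regularization after block learning (RAB), first groups nearly dependent predictors and then screens and regularizes. It improves on earlier work in three ways.

1. It needs a margin of order only $\sigma^2\log n/n$. The factor $\log p$ appears only in a separate detection condition, with the optimal constant.
2. Under the scaling of [7], it takes $p^{2+o(1)}$ operations when $s\log n=o(\log p)$. The support is arbitrary and the covariance is unknown. To our knowledge, no polynomial-time method was previously known here even under the larger margin of best subset selection.
3. A companion procedure is sign consistent under a subset of the design conditions of [7], with coefficients of order $\sigma\sqrt{\log p/n}$.

Section 2 gives the model and reviews the results we compare with. Section 3 describes the method, and Sect. 4 states the upper and lower bounds. Section 5 contains two examples and Sect. 6 a discussion. Proofs are in the appendix.

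## 2 Model Setup and Existing Methods in Variable Selection

### 2.1 Model Setup and Notations

We observe $n$ independent pairs with

$$Y_i=X_i^T\beta+\varepsilon_i,\qquad X_i\sim N(0,\Sigma),\qquad \varepsilon_i\sim N(0,\sigma^2),\tag{1}$$

where $\varepsilon_i$ is independent of $X_i\in\mathbb R^p$, $p\ge n$ and $\sigma>0$. The parameters are unknown and may depend on $n$, and $\Sigma$ may be singular. Let $S$ be the support of $\beta$, let $s=|S|$, and let $k\ge s$ be a known bound.

Write $X$ for the design matrix, $X^j$ for its $j$-th column, and $P_T$ for the projection onto the span of the columns $X_T$. Put $\mathrm{RSS}(T)=\|(I-P_T)Y\|^2$ and $L(T)=n\log \mathrm{RSS}(T)$. Unmarked norms are Euclidean or spectral, and the matrix norm $\|\cdot\|_\infty$ is the largest absolute row sum. An estimator is *sign consistent* if $\mathrm{pr}\{\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta)\}\to1$. Running times count real arithmetic operations and Gaussian draws.

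The approximation error of a model $T$ is

$$\Delta(T)=\min_{\mathrm{supp}(b)\subseteq T}(\beta-b)^T\Sigma(\beta-b).$$

Call $T$ a *competitor* if $|T|\le k$, $S\not\subseteq T$ and $|T\setminus S|\le2|S\setminus T|$. The *identifiability margin* and the *detection strength* are

$$\tau=\min_{T\text{ competitor}}\frac{\Delta(T)}{|S\setminus T|},\qquad \mu=\min_{\emptyset\ne A\subseteq S}\beta_A^T\Sigma_{AA}\beta_A .$$

Taking $T=S\setminus A$ shows that $\mu\ge\tau$. Under collinearity, $\mu$ can be much larger than $\tau$. Finally, let $\kappa$ be the smallest eigenvalue of the correlation matrix of the predictors in $S$.

### 2.2 Regularization After Marginal Learning

RAM thresholds the marginal coefficients and then solves three Lasso problems. Let $R\subseteq S$ and $Z\subseteq S^c$ be the marginally strong signals and noises. The analysis in [7] works on the event that the retained set lies between $R$ and $S\cup Z$. The main result, Theorem 2 there, assumes $|Z|=o(s)$, the scaling

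$$\log p=O(n^{a_1}),\qquad s=O(n^{a_2}),\qquad a_1,a_2>0,\qquad a_1+2a_2<1,\tag{2}$$

and, for positive constants $C_{\min},\gamma_1,\gamma_2$,

$$\Lambda_{\min}(\Sigma_{S\cup Z,S\cup Z})\ge C_{\min},\qquad \max_{S\subseteq F\subseteq S\cup Z}\|\{\Sigma_{F^cF}\Sigma_{FF}^{-1}\}_{S\setminus R}\|_\infty\le1-\gamma_1,\tag{3}$$

$$\|\Sigma_{ZS}\Sigma_{SS}^{-1}\|_\infty\le1-\gamma_2.\tag{4}$$

The subscript $S\setminus R$ selects columns. The theorem also needs $\min_{j\in S}|\beta_j|\ge Cn^{-\delta+a_2/2}$ with $\delta<\{1-\max(a_1,a_2)\}/2$. This is of larger order than $\sqrt{s\log p/n}$.

### 2.3 Best Subset Selection

Best subset selection minimizes $\mathrm{RSS}(T)$ over $|T|=s$. For $k=s$, the quantity $\tau$ is the population form of the margin of Guo et al. [9]. The method is consistent when $n\gtrsim s\log p$ and $\tau\gtrsim\sigma^2\log p/n$ [8, Lemma 3.1]. A margin of this order is nearly necessary for it [9, Theorem 2.2].

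If all principal submatrices of $\Sigma$ of order at most $3s$ have eigenvalues at least $c$, then $\tau\ge c\min_{j\in S}\beta_j^2$. A margin bound, however, implies no such eigenvalue bound.

## 3 Regularization After Block Learning

### 3.1 Algorithm

The inputs are $k$, a scale bound $M\ge n$, an integer $q\ge2$ and a fixed $\alpha\in(0,1]$. Set

$$D=\log p+k\log M,\qquad w=\frac{900D}{n},\qquad \gamma=(2+\alpha)\log p,\qquad \lambda=\frac{6000}{\alpha}\log M.$$

A *collection* is a family of disjoint nonempty index sets with at most $k$ indices in total. For a nonempty collection $\mathcal C$, define

$$\phi(\mathcal C)=1-\min\Big\{\Big\|\sum_{B\in\mathcal C}v_B\Big\|^2:\ v_B\in\mathrm{span}(X_B),\ \sum_{B\in\mathcal C}\|v_B\|^2=1\Big\}\in[0,1].$$

The minimum is the smallest eigenvalue of the Gram matrix obtained after orthonormalizing each $X_B$ separately. Call $\mathcal C$ *dependent* if $\phi(\mathcal C)^2>(|\mathcal C|-1)w$.

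**Step 0 (Perturbation)** Replace $X$ by $X+M^{-3/2}W$, where $W$ has independent standard normal entries.

**Step 1 (Block Learning)** Every singleton is a *block*. If a collection of at most $q$ blocks is dependent and none of its proper subcollections is, then its union is also a block. Generate all blocks in order of increasing size. Different blocks may overlap.

**Step 2 (Screening)** For a collection $\mathcal C$ of blocks, let

$$Q(\mathcal C)=L\Big(\bigcup_{B\in\mathcal C}B\Big)+\gamma|\mathcal C|.$$

Call $\mathcal C$ *stable* if no subcollection has a smaller value of $Q$. Start a list with the empty collection. For each listed $\mathcal C$ and each block $B$ such that $\mathcal C\cup\{B\}$ is a collection, add all stable subcollections of $\mathcal C\cup\{B\}$ to the list. Continue until nothing new appears. The unions of the listed collections are the *candidates*.

**Step 3 (Regularization)** Let $\hat S$ minimize $L(T)+\lambda|T|$ over the candidates. The RAB estimator $\hat\beta$ is the least squares fit on $\hat S$.

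### 3.2 Connections to Earlier Methods

Several ingredients have precedents. Jin et al. [11] screen connected subgraphs of a thresholded Gram matrix, and show that this can beat $\ell_0$ penalization in Hamming risk. Bühlmann et al. [1] cluster predictors by canonical correlation. Huang et al. [10] charge $\log p$ per connected component of a known graph. Step 2 is a branching form of forward–backward selection [26]. Searching over $q$-subsets to trade time for samples is used for sparse principal components in [5].

The difficulty here is that the relevant graph cannot be estimated, because correlations far below $n^{-1/2}$ may determine the fit (Example 2). RAB never forms that graph. We prove that its blocks are nevertheless connected in it, so there are few of them, and that $S$ splits into nearly orthogonal blocks. Stability then leaves so few candidates near $S$ that Step 3 can use a penalty of order $\log M$.

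### 3.3 From RAB to RAB+

Let $H$ be a retained set computed from a separate part of the sample, for instance by marginal learning. We enlarge $H$ in one of two ways.

- **(Blocks)** Let the columns of $O$ be an orthonormal basis of $\mathrm{span}(X_H)^\perp$. Run RAB on $(O^TX_{H^c},O^TY)$ and add the selected variables.
- **(Lasso)** Start from $H'=H$. Minimize $(2n)^{-1}\|Y-Xb\|^2+\nu\sum_{j\notin H'}|b_j|$ and add the support of the solution to $H'$. Repeat until $H'$ stops changing. This is close to the sequential Lasso [16].

RAB+ fits least squares on the enlarged set. It then sets to zero each coefficient whose $t$-statistic is at most $2\sqrt{\log n}$ in absolute value.

## 4 Asymptotic Analysis

### 4.1 Sure Screening Property

**Condition 1** $1\le s\le k$ and $kD=o(n)$.

**Condition 2** $\Lambda_{\max}(\Sigma)\le M$ and $\|\beta\|^2\le M\sigma^2$.

**Condition 3** $\tau\ge400\alpha^{-2}\lambda\sigma^2/n$.

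**Condition 4** *At least one of the following holds.*

(a) $s^2D=o(qn)$ and $\mu\ge(2+2\alpha)\sigma^2\log p/n$.

(b) $s\log p=o(\kappa n)$ and $\kappa^2\min_{j\in S}\Sigma_{jj}\beta_j^2\ge(2+2\alpha)\sigma^2\log p/n$.

With $M$ a power of $n$, the eigenvalue bound in Condition 2 is the one used for screening in [6, 7], and any power is allowed. Condition 3 asks for a margin of order $\sigma^2\log M/n$. Condition 4(a) is the main case. Condition 4(b) permits $q=2$ with fewer observations when the signals are well conditioned among themselves.

**Proposition 1** *Under Conditions 1–4, there is a nonrandom family $\mathcal T$ of models with*

$$\#\{T\in\mathcal T:|T\triangle S|=d\}\le M^{101d/\alpha}\qquad(d\ge1)\tag{5}$$

*such that, with probability tending to one, $S$ is a candidate and every candidate belongs to $\mathcal T$.*

### 4.2 Sign Consistency for RAB

**Theorem 1** *Under Conditions 1–4, RAB satisfies*

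$$\mathrm{pr}\{\hat\beta\text{ is unique and }\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta)\}\to1.$$

*With probability tending to one it uses at most $p^qM^{Ck/\alpha}$ operations, where $C$ is an absolute constant.*

Stopping the algorithm at this budget makes the time bound deterministic.

**Corollary 1** *Assume (2), $1\le s\le k=O(n^{a_2})$, and Condition 2 with $M$ a fixed power of $n$. Take $q=2+\lfloor k\log M/\log p\rfloor$. There is a constant $C'$, depending only on $\alpha$ and that power, such that RAB is sign consistent whenever*

$$\mu\ge(2+2\alpha)\frac{\sigma^2\log p}{n}\qquad\text{and}\qquad\tau\ge C'\frac{\sigma^2\log n}{n}.$$

*It takes $p^2n^{O(k)}$ operations. If $\log p\asymp n^{a_1}$ and $a_2<a_1$, this is $p^{2+o(1)}$.*

The corollary follows from $D/q\le\log p$ and $p^q\le p^2M^k$.

Theorem 1 also applies beyond (2). Suppose $\log p\asymp n^{a_1}$, $k\asymp n^{a_2}$, $a_2<a_1$ and $a_1+a_2<1\le a_1+2a_2$, with $M$ a power of $n$. Condition 4(a) then allows $q=\lceil n^{a_1+2a_2-1}\log n\rceil=o(k)$, at cost $p^{q+o(1)}$. Under Condition 4(b), the cost remains $p^{2+o(1)}$.

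### 4.3 Sign Consistency for RAB+

By conditioning on the separate sample, we may treat $H$ as fixed. Put $F=S\cup H$ and $\Sigma_{H^c|H}=\Sigma_{H^cH^c}-\Sigma_{H^cH}\Sigma_{HH}^{-1}\Sigma_{HH^c}$.

**Theorem 2** *(i) Suppose that $|F|\le n/2$, that $\Sigma_{FF}$ is nonsingular, and that*

$$\min_{j\in S}\beta_j^2/(\Sigma_{FF}^{-1})_{jj}\ge48\sigma^2\log n/n.\tag{6}$$

*If $(\Sigma_{H^c|H},\beta_{H^c},\sigma)$ satisfies Conditions 1–4 with sample size $n-|H|$, then the block version of RAB+ is sign consistent.*

*(ii) Suppose that $\max_j\Sigma_{jj}\le1$ and $|F|+|S\setminus H|\log p=o(n)$. Suppose also that, for constants $C_{\min},\gamma_1\in(0,1]$,*

$$\Lambda_{\min}(\Sigma_{FF})\ge C_{\min},\qquad\|\{\Sigma_{F^cF}\Sigma_{FF}^{-1}\}_{S\setminus H}\|_\infty\le1-\gamma_1,\qquad\min_{j\in S}|\beta_j|>\frac{16\sigma}{\gamma_1C_{\min}}\sqrt{\frac{\log p}{n}}.$$

*Then the Lasso version with $\nu=4\gamma_1^{-1}\sigma\sqrt{\log p/n}$ is sign consistent. With probability tending to one it solves at most $|S\setminus H|+1$ Lasso problems.*

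In part (i), $k$ need only bound the number of signals that were not retained. The cost can therefore be polynomial even when $s\gg\log p$.

Irrepresentability does not imply a positive margin [9, Remark 2.3], and part (ii) covers that case. For standardized predictors and fixed $\sigma$, the assumptions in Sect. 2.2 imply those of part (ii) whenever $R\subseteq H\subseteq S\cup Z$. Part (ii) drops (4) and $|Z|=o(s)$, and it removes the factor $\sqrt s$ from the signal bound. It also allows $a_1+a_2<1$, where [7] needs $a_1+2a_2<1$ and [24] needs $\max(a_1,a_2)+a_2<1$.

### 4.4 Optimality

Neither signal condition can be weakened in general.

**Theorem 3** *Let $k=s=1$ and $\log p=o(n)$, and let $M$ be an integer with $n\le M\le p$.*

*(i) Over models satisfying Condition 2 with $\mu=\tau=(2-\alpha)\sigma^2\log p/n$, every selector has worst-case error probability at least $\alpha/2-o(1)$.*

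*(ii) Over models satisfying Condition 2 with $\mu=\sigma^2$ and $\tau\ge\sigma^2\log M/(2n)$, every selector has worst-case error probability at least $1/2-o(1)$.*

*Both bounds hold even if $\Sigma$ and $\sigma$ are known.*

**Theorem 4** *Fix $0<a_1\le b<a_2$ with $a_1+2a_2<1$. Let $p=\lceil\exp(n^{a_1})\rceil$, $q=k=\lceil n^{a_2}\rceil$ and $M=n$. Suppose an algorithm runs in time $\exp\{O(n^b)\}$ and is sign consistent for every sequence of models satisfying Conditions 1–4. Then, in the same model of computation, 3-SAT with $m$ clauses has a randomized algorithm with running time $\exp(m^{b/a_2+o(1)})$.*

Polynomial time in $p$ is the case $b=a_1$. Suppose that 3-SAT has no randomized $\exp(m^c)$-time algorithm for any $c<1$. Then $a_2=a_1$ is the boundary of polynomial-time recovery under (2). Beyond that boundary, the logarithm of the running time in Corollary 1 has the optimal exponent $a_2$.

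## 5 Examples

In both examples, the remaining predictors are independent standard normal noises.

**Example 1 (Best subset selection fails)** Let the first two predictors have unit variances and correlation $1-\theta$. Let $\beta_1=\beta_2=\sigma$, and assume $\log n\ll n\theta\ll\log p\ll n$. Then $\mu=\sigma^2$ and $\tau\ge\theta\sigma^2$. So RAB is sign consistent with $k=q=2$ and $M=n$.

On the other hand, $\Delta(\{1\})\le2\theta\sigma^2$, so

$$\mathrm{RSS}(\{1\})-\mathrm{RSS}(S)=O_P(n\theta\sigma^2)=o_P(\sigma^2\log p).$$

Put $r=(I-P_{\{1\}})Y$. The variables $\langle X^j,r\rangle/\|r\|$, $j\ge3$, are independent standard normal. Also $\|r\|^2/(n\sigma^2)$ and $\max_{j\ge3}\|X^j\|^2/n$ tend to one in probability. Hence

$$\max_{j\ge3}\{\mathrm{RSS}(\{1\})-\mathrm{RSS}(\{1,j\})\}\ge\max_{j\ge3}\frac{\langle X^j,r\rangle^2}{\|X^j\|^2}\ge(2-o_P(1))\sigma^2\log p.$$

With probability tending to one, $S$ is therefore not the best subset of its own size. Exhaustive minimization fails with any penalty that depends only on model size, including EBIC [3].

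**Example 2 (Dependence at two scales)** Let $\xi_1,\dots,\xi_4$ be independent standard normal and let $\theta=n^{-10}$. Take the predictors

$$\xi_1,\qquad\xi_1+\theta\xi_3,\qquad\xi_2,\qquad\xi_2+\theta\xi_3+\theta^2\xi_4,$$

with $\beta_S=\sigma\theta^{-2}(1,-1,-1,1)^T$. The regression function is $\sigma\xi_4$. Any three of these predictors explain only a fraction $O(\theta^2)$ of its variance. The correlations between the first pair and the second pair are at most $\theta^2$. Thus neither marginal correlations nor a thresholded correlation graph reveal $S$.

Yet $\mu\ge\tau\ge\sigma^2/8$. Theorem 1 applies with $k=4$, $q=2$ and $M=4n^{40}$ whenever $\log p=o(n)$.

## 6 Discussion

Variable selection involves finding groups of signals and then identifying their members. With a polynomially bounded spectrum, only the first task costs $\log p$. Both tasks can be done in polynomial time in the range $a_2<a_1$ of (2).

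The results are asymptotic. The numerical constants are not optimized, and we make no claim about finite-sample performance. Pervasive factors can make $\Lambda_{\max}(\Sigma)$ of order $p$. Theorem 1 remains true in that case, but its time bound is no better than exhaustive search. We have also not proved that the trade-off between $q$ and $n$ is optimal. The low-degree bounds of [12], for a related prediction problem, suggest that the factor $s^2$ cannot be avoided in polynomial time.

## Appendix

Throughout, $n$ is sufficiently large. We use three standard facts.

- **(F1)** $\mathrm{pr}(\chi^2_m\ge m+2\sqrt{mx}+2x)\le e^{-x}$ and $\mathrm{pr}(\chi_m^2\le m-2\sqrt{mx})\le e^{-x}$ [13].
- **(F2)** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **(F3)** For a standard Gaussian $a\times b$ matrix with $a\ge b$, the expected extreme singular values lie in $[\sqrt a-\sqrt b,\sqrt a+\sqrt b]$ [4].

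**Reduction for Proposition 1 and Theorem 1.** Given $(X,W)$, the vectors $Y$ and $Y+M^{-3/2}W\beta$ are Gaussian with the same covariance. The expected Kullback–Leibler divergence between their laws is $nM^{-3}\|\beta\|^2/(2\sigma^2)\le1/(2n)$. By Pinsker's inequality, we may assume that the perturbed data follow (1) with covariance $\Sigma+M^{-3}I$. This change does not decrease $\mu$, $\tau$, $\kappa$ or $\Sigma_{jj}$. Until the end of the proof of Theorem 1, $X$ and $\Sigma$ denote the perturbed quantities.

Let $\mathcal G$ be the graph that joins $j\ne l$ when $|\Sigma_{jl}|>M^{-6}$. Condition 2 gives $\sum_{l\ne j}\Sigma_{jl}^2\le M^2$, so all degrees are at most $M^{14}$. A connected set can be listed so that each vertex after the first is adjacent to an earlier one. Hence there are at most $pM^{15(b-1)}$ connected sets of size $b\le k$, and at most $pM^{15k}$ of size at most $k$.

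**Lemma 1** *Let $V_1,\dots,V_c$ be disjoint sets with no edges between them, and suppose their union $V$ has size at most $2k$. There is a law under which $X_{V_1},\dots,X_{V_c},\varepsilon$ are independent, each $X_{V_i}$ has i.i.d. centered nondegenerate Gaussian rows, and the following holds. The true probability of any event determined by $(X_V,\varepsilon)$ is at most twice its probability under this law.*

*Proof* Let $\Sigma^0$ be the block diagonal part of $\Sigma_{VV}$. Then $\Sigma^0\succeq M^{-3}I$ and $\|\Sigma_{VV}-\Sigma^0\|\le|V|M^{-6}$. Therefore

$$(1-\eta)\Sigma^0\preceq\Sigma_{VV}\preceq(1+\eta)\Sigma^0,\qquad\eta=|V|M^{-3}\le1/(2n^2).$$

Give the rows of $X_V$ the law $N(0,(1+\eta)\Sigma^0)$, and leave $\varepsilon$ unchanged. The ratio of the true density to this one is at most $\{(1+\eta)/(1-\eta)\}^{n|V|/2}\le2$. □

**Lemma 2** *Split a collection $\mathcal C$ into nonempty parts $\mathcal C_1,\mathcal C_2$ with unions $A_1,A_2$, and put $\rho=\|P_{A_1}P_{A_2}\|$. Then*

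$$\phi(\mathcal C)^2\le\phi(\mathcal C_1)^2+\phi(\mathcal C_2)^2+2\rho^2.$$

*Proof* Take vectors $v_B$ attaining the minimum in $\phi(\mathcal C)$. Define $x_i\ge0$ by $x_i^2=\sum_{B\in\mathcal C_i}\|v_B\|^2$. Write $\|\sum_{B\in\mathcal C_i}v_B\|^2=g_ix_i^2$, where $g_i\ge1-\phi(\mathcal C_i)$. Put

$$K=\mathrm{diag}(g_1,g_2),\qquad J=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}\succeq0.$$

Since $x=(x_1,x_2)^T$ is a unit vector,

$$1-\phi(\mathcal C)\ge x^TK^{1/2}JK^{1/2}x\ge\Lambda_{\min}(K^{1/2}JK^{1/2})=\Lambda_{\min}(J^{1/2}KJ^{1/2}).$$

The last expression is nondecreasing in $K$, so we may replace $g_i$ by $1-\phi(\mathcal C_i)$. The matrix $I-K^{1/2}JK^{1/2}$ then has diagonal entries $\phi(\mathcal C_i)$ and off-diagonal entries in $[0,\rho]$. Its largest eigenvalue is at least $\phi(\mathcal C)$ and at most its Frobenius norm. □

### Proof of Proposition 1

**Step I: All blocks are connected in $\mathcal G$.** Fix disjoint connected sets $V_1,\dots,V_c$, with $c\ge2$, total size at most $k$, and no edges between them. Put $\rho_i=\|P_{V_i}P_{V_1\cup\dots\cup V_{i-1}}\|$.

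Under the law of Lemma 1, the spans of the $X_{V_i}$ are those of independent standard Gaussian matrices $G_i$. Let $U_i$ be an orthonormal basis of the span of $G_1,\dots,G_{i-1}$. Then $\rho_i\le\|U_i^TG_i\|/s_{\min}(G_i)$, where $s_{\min}$ is the smallest singular value.

Successive conditioning shows that the matrices $U_i^TG_i$ are independent and standard Gaussian. By (F2) and (F3), $E\|U_i^TG_i\|^2\le2k+1\le3k$. Applying (F2) again, with probability at least $1-e^{-16cD}$,

$$\sum_{i=2}^c\|U_i^TG_i\|^2\le\big(\sqrt{3ck}+\sqrt{32cD}\big)^2\le55cD.$$

Also $s_{\min}(G_i)\ge\sqrt n/2$ with probability at least $1-e^{-n/32}$. On these events,

$$2\sum_{i=2}^c\rho_i^2\le440cD/n\le(c-1)w.\tag{7}$$

There are at most $e^{15cD}$ sequences $V_1,\dots,V_c$. So under the true law, (7) holds for all of them except with probability

$$2\sum_{c=2}^ke^{15cD}\big(e^{-16cD}+ke^{-n/32}\big)\to0.$$

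On this event we use induction on block size. Suppose a minimal dependent collection $\mathcal C$ of connected blocks has a union with $c\ge2$ components. These components split $\mathcal C$ into proper subcollections $\mathcal C_1,\dots,\mathcal C_c$, none of which is dependent. Repeated use of Lemma 2, together with (7), gives

$$\phi(\mathcal C)^2\le\sum_{i=1}^c(|\mathcal C_i|-1)w+(c-1)w=(|\mathcal C|-1)w.$$

This contradicts dependence. Hence every block is connected.

**Step II: The candidates lie in a small nonrandom family.** For $|T|\le k$, let $d(T)=|T\triangle S|$. Consider the components of the subgraph induced by $S\cup T$ that do not meet $S$. Let $c(T)\le d(T)$ be their number, let $T_2$ be their union, and put $T_1=T\setminus T_2$.

A set $T$ with given $(c,d)$ can be built from $S$ as follows. Choose one root in each of the $c$ components, add neighbors of existing vertices one at a time, and then delete elements of $S$. Each root has at most $p$ choices. Each other operation has at most $2kM^{14}+k\le M^{15}$ choices. Thus

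$$\#\{T:c(T)=c,\ d(T)=d\}\le p^cM^{15d}.\tag{8}$$

Fix $T$ with $c\ge1$, and put $t=|T_2|$ and $N=n-|T|$. Apply Lemma 1 to $S\cup T_1$ and $T_2$. Under that law, given $(X_{S\cup T_1},\varepsilon)$, the span of $(I-P_{T_1})X_{T_2}$ is a uniform $t$-dimensional subspace of $\mathrm{span}(X_{T_1})^\perp$. So $U=\mathrm{RSS}(T)/\mathrm{RSS}(T_1)$ has the $\mathrm{Beta}(N/2,t/2)$ distribution, and

$$E\,U^{-(N/2-1)}=\frac{\Gamma((N+t)/2)}{\Gamma(N/2)\Gamma(1+t/2)}\le2(n/2)^{t/2}\le M^d.$$

Since $k=o(n)$, we have $(N/2-1)/n\ge1/(2+\alpha/2)$. By Markov's inequality, the bound

$$L(T_1)-L(T)\le(2+\alpha/2)(c\log p+17d\log M)\tag{9}$$

fails with true probability at most $2p^{-c}M^{-16d}$. By (8), it holds for all such $T$ except with probability $2\sum_{d\ge1}dM^{-d}\to0$.

Now let $T$ be the union of a stable collection, with $c\ge1$. By Step I, each of its blocks lies in $T_1$ or in $T_2$, and at least $c$ of them lie in $T_2$. Stability gives $L(T_1)-L(T)\ge c(2+\alpha)\log p$. Comparing this with (9), we obtain

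$$c(T)\log p\le85\alpha^{-1}d(T)\log M.\tag{10}$$

This is trivially true when $c(T)=0$.

Let $\mathcal T$ consist of all $T$ with $|T|\le k$ that satisfy (10). It contains every candidate and every subset of $S$. By (8), it has at most $(d+1)M^{(15+85/\alpha)d}$ members at distance $d\ge1$ from $S$. This proves (5).

**Step III: Noise bounds.** Put $f=X\beta$ and $\omega=\lambda/6$. For fixed $T$,

$$\mathrm{RSS}(S\cup T)\sim\sigma^2\chi^2_{n-|S\cup T|},\qquad\|(I-P_T)f\|^2\sim\Delta(T)\chi^2_{n-|T|}.$$

There are $e^{o(n)}$ sets of size at most $k$, and $s=o(n)$. By (F1)–(F3), with probability tending to one,

$$\begin{aligned}\mathrm{RSS}(S\cup T)&=(1+o(1))n\sigma^2,\\ \|(I-P_T)f\|^2&=(1+o(1))n\Delta(T),\\ \|X_Sv\|^2&=(1+o(1))nv^T\Sigma_{SS}v,\end{aligned}\tag{11}$$

uniformly in $|T|\le k$ and $v\in\mathbb R^s$.

For $T\in\mathcal T$, write $V=S\cup T$ and $d=d(T)$. The projections $P_V-P_T$ and $P_V-P_S$ have rank at most $d$ and are independent of $\varepsilon$. Apply (F1) with $x=202\alpha^{-1}d\log M$, and sum using (5). With probability tending to one, for all $T\in\mathcal T$,

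$$\|(P_V-P_T)\varepsilon\|^2\le\sigma^2d\omega,\qquad\|(P_V-P_S)\varepsilon\|^2\le\sigma^2d\omega.\tag{12}$$

From now on we work on the intersection of the events above.

Let $T\in\mathcal T$ be a competitor and put $u=|S\setminus T|$. Then $d\le3u$, so Condition 3 gives $\sigma^2d\omega\le(\alpha/20)^2nu\tau/2$. By (11) and (12),

$$\|(P_V-P_T)\varepsilon\|\le\frac{\alpha}{20}\|(I-P_T)f\|.\tag{13}$$

Since $(P_V-P_T)Y=(I-P_T)f+(P_V-P_T)\varepsilon$, it follows that

$$\|(P_V-P_T)Y\|^2\ge(1-\alpha/10)\|(I-P_T)f\|^2.\tag{14}$$

**Step IV: A good partition of $S$.** We construct a partition $\mathcal P$ of $S$ into blocks such that $\kappa_0=1-\phi(\mathcal P)$ and $\mu_0=\min_{B\in\mathcal P}\|X_B\beta_B\|^2$ satisfy

$$s\log p=o(\kappa_0n),\qquad\kappa_0^2\mu_0\ge(2+2\alpha-o(1))\sigma^2\log p.\tag{15}$$

Under Condition 4(b), take the singletons. The last line of (11) gives $\kappa_0\ge(1-o(1))\kappa$ and $\mu_0\ge(1-o(1))n\min_{j\in S}\Sigma_{jj}\beta_j^2$, so (15) holds.

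Under Condition 4(a), start from the singletons. While the partition has a dependent subcollection with at most $q$ members, replace a minimal one by its union, which is a block. Let $\mathcal P=\{B_1,\dots,B_m\}$ be the final partition.

If $m\le q$, then $\phi(\mathcal P)^2\le sw\to0$. If $m>q$, take any $v_i\in\mathrm{span}(X_{B_i})$. Each set $I$ of $q$ indices satisfies

$$-\sum_{i,j\in I,\ i\ne j}\langle v_i,v_j\rangle\le\sqrt{(q-1)w}\,\sum_{i\in I}\|v_i\|^2.$$

Average over $I$. A pair is included with probability $q(q-1)/\{m(m-1)\}$, and a single index with probability $q/m$. Hence

$$\phi(\mathcal P)\le(m-1)\sqrt{w/(q-1)}\le s\sqrt{2w/q}\to0.$$

In both cases $\kappa_0\to1$. Also $\mu_0\ge(1-o(1))n\mu$ by (11), so (15) holds.

**Step V: $S$ is a candidate.** Let $\mathcal C\subsetneq\mathcal P$ have union $A$ and omit $r\ge1$ blocks. Put $g=(P_S-P_A)Y$, and decompose it as $g=\sum_{B\in\mathcal P}v_B$ with $v_B\in\mathrm{span}(X_B)$. By Cauchy–Schwarz,

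$$\|g\|^2=\sum_B\langle P_Bg,v_B\rangle\le\Big(\sum_B\|P_Bg\|^2\Big)^{1/2}\kappa_0^{-1/2}\|g\|.$$

We have $P_Bg=0$ for $B\in\mathcal C$. So some omitted block $B$ satisfies

$$\mathrm{RSS}(A)-\mathrm{RSS}(A\cup B)\ge\|P_Bg\|^2\ge\kappa_0\|g\|^2/r.$$

In the block decomposition of $(I-P_A)f$, the component in each omitted block $B'$ is $X_{B'}\beta_{B'}$. Hence $\|(I-P_A)f\|^2\ge\kappa_0r\mu_0$. The set $A$ is a competitor in $\mathcal T$, so (14) gives $\|g\|^2\ge(1-\alpha/10)\kappa_0r\mu_0$.

Now use $\mathrm{RSS}(A)=\|g\|^2+\mathrm{RSS}(S)$, the inequality $-\log(1-x)\ge x$, and (15):

$$\begin{aligned}L(A)-L(A\cup B)&\ge\frac{n\kappa_0\|g\|^2}{r\{\|g\|^2+\mathrm{RSS}(S)\}}\\&\ge\Big\{\frac{s}{n\kappa_0}+\frac{(1+o(1))\sigma^2}{(1-\alpha/10)\kappa_0^2\mu_0}\Big\}^{-1}\\&\ge\{(1-\alpha/10)(2+2\alpha)-o(1)\}\log p>\gamma.\end{aligned}$$

Thus $Q(\mathcal C\cup\{B\})<Q(\mathcal C)$.

Suppose $\mathcal C$ is listed. A minimizer of $Q$ among the subcollections of $\mathcal C\cup\{B\}$ is stable, so it is also listed, and its value of $Q$ is smaller than $Q(\mathcal C)$. The empty collection is listed. Therefore the listed subcollection of $\mathcal P$ with the smallest value of $Q$ is $\mathcal P$ itself. □

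### Proof of Theorem 1

We continue on the same event.

**Step I: Selection.** Take $T\in\mathcal T$ with $T\ne S$. Put $u=|S\setminus T|$, $t=|T\setminus S|$, $d=u+t$ and $V=S\cup T$. By (11) and (12),

$$L(S)-L(V)\le n\|(P_V-P_S)\varepsilon\|^2/\mathrm{RSS}(V)\le2d\omega.$$

If $t>2u$, then $t-u>d/3$. Since $L(T)\ge L(V)$ and $\lambda=6\omega$,

$$L(T)-L(S)+\lambda(t-u)>-2d\omega+\lambda d/3=0.$$

If $t\le2u$, then $T$ is a competitor. Condition 3 gives $n\tau\ge2400\omega\sigma^2$. By (11), (14) and $k\omega=o(n)$,

$$L(T)-L(V)=n\log\Big\{1+\frac{\|(P_V-P_T)Y\|^2}{\mathrm{RSS}(V)}\Big\}\ge n\log(1+100u\omega/n)\ge50u\omega.$$

Hence $L(T)-L(S)+\lambda(t-u)\ge(50-6-6)u\omega>0$.

So $S$ is the unique minimizer of $L(T)+\lambda|T|$ over $\mathcal T$. By Proposition 1, $\hat S=S$.

**Step II: Signs.** The matrix $X_S$ has full column rank, so $\hat\beta$ is unique. For $j\in S$ and $T=S\setminus\{j\}$,

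$$(P_S-P_T)Y=\hat\beta_j(I-P_T)X^j,\qquad(I-P_T)f=\beta_j(I-P_T)X^j.$$

Inequality (13) now gives $|\hat\beta_j-\beta_j|\le\alpha|\beta_j|/20$, so the signs agree.

**Step III: Running time.** All blocks are connected. Step 1 therefore examines at most $2^kp^qM^{15k}$ tuples of blocks with total size at most $k$. Each tuple has at most $2^k$ subcollections.

By (5), $|\mathcal T|\le2M^{202k/\alpha}$, and each member of $\mathcal T$ has at most $k^k$ partitions. This bounds the length of the list in Step 2. Each listed collection is extended once by each of at most $pM^{15k}$ blocks. Each extension needs at most $4^k$ comparisons of subcollections. Every evaluation and list lookup takes $n^{O(1)}$ operations. As $k\le n\le M$, the total is at most $p^qM^{Ck/\alpha}$. □

### Proof of Theorem 2

**Step I: The final tests.** Let $\tilde\beta$ be the least squares fit on $F$, let $\hat\sigma^2=\mathrm{RSS}(F)/(n-|F|)$, and put $e_j=\|(I-P_{F\setminus\{j\}})X^j\|$. Then

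$$e_j^2(\Sigma_{FF}^{-1})_{jj}\sim\chi^2_{n-|F|+1},\qquad e_j(\tilde\beta_j-\beta_j)/\sigma\sim N(0,1).$$

With probability tending to one, the first variable is at least $n/3$ and the second is at most $1.5\sqrt{\log n}$ in absolute value, for all $j\in F$. Also $\hat\sigma/\sigma\to1$ in probability.

Inequality (6) is assumed in part (i) and follows from the assumptions of part (ii). It gives $e_j|\beta_j|\ge4\sigma\sqrt{\log n}$ for $j\in S$. Thresholding the statistics $e_j\tilde\beta_j/\hat\sigma$ at $2\sqrt{\log n}$ therefore recovers all signs. Moreover $|\tilde\beta_j|\ge|\beta_j|/2$ for $j\in S$. It remains to show that the enlarged set equals $F$.

**Step II: Part (i).** Write $X_{H^c}=X_H\Sigma_{HH}^{-1}\Sigma_{HH^c}+E$. Here $E$ is independent of $X_H$ and has i.i.d. $N(0,\Sigma_{H^c|H})$ rows. Then

$$O^TX_{H^c}=O^TE,\qquad O^TY=O^TE\beta_{H^c}+O^T\varepsilon.$$

Given $X_H$, these are $n-|H|$ independent observations from (1) with the stated parameters. By Theorem 1, RAB selects $S\setminus H$ with probability tending to one.

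**Step III: Part (ii).** We use the primal–dual witness method [23]. Put $h=|S\setminus H|$ and $G=X_F^TX_F/n$. With probability tending to one, $G\succeq C_{\min}I/2$ and $\|\varepsilon\|^2\le2n\sigma^2$.

Run the iteration using only the columns in $F$. This run has at most $h+1$ rounds and depends only on $(X_F,\varepsilon)$. In each round the residual $r$ satisfies $X_F^Tr=n\nu z$, where $\|z\|_\infty\le1$ and $z$ is supported on $F\setminus H'\subseteq S\setminus H$. Hence

$$r=(I-P_F)\varepsilon+\nu X_FG^{-1}z,\qquad\|r\|^2\le2n\sigma^2+2n\nu^2h/C_{\min}=(2+o(1))n\sigma^2.$$

For $j\notin F$, write $X^j=X_F\Sigma_{FF}^{-1}\Sigma_{Fj}+E^j$. The Gaussian vector $E^j$ is independent of $(X_F,\varepsilon)$, and its entries have variance at most 1. There are at most $p^2$ pairs of an index $j$ and a round. Except with probability $2/p$, all of them satisfy

$$|\langle E^j,r\rangle|\le\|r\|\sqrt{6\log p}<\gamma_1n\nu.$$

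The irrepresentable bound then gives $|\langle X^j,r\rangle|<n\nu$. So each restricted solution is the unique solution of the unrestricted problem, and the two runs coincide.

Let $b$ be the solution in the last round and put $A=F\setminus H'$. Then $b_A=0$ and $\tilde\beta-b=\nu G^{-1}z$, so $\|\tilde\beta_A\|\le2\nu\sqrt{|A|}/C_{\min}$. But $A\subseteq S$, and Step I gives $|\tilde\beta_j|>2\nu/C_{\min}$ for $j\in S$. Thus $A$ is empty. □

### Proof of Theorem 3

Suppose $m$ distributions all have Kullback–Leibler divergence at most $K$ from a common distribution. By Fano's inequality, every test among them has worst-case error at least $1-(K+\log2)/\log m$. Let $e_j$ denote the coordinate vectors.

For (i), take $\Sigma=I$ and $\beta=ae_j$ for $j\le p$, with $a^2=(2-\alpha)\sigma^2\log p/n$. Then $\mu=\tau=a^2$. The divergence from the model $\beta=0$ is $(1-\alpha/2)\log p$.

For (ii), give the first $M$ predictors unit variances and common correlation $1-\theta$, where $\theta=\log M/(2n)$. Let the others be independent standard normal. Take $\beta=\sigma e_j$ for $j\le M$. Since $\theta I\preceq\Sigma\preceq MI$, Condition 2 holds and $\tau\ge\theta\sigma^2$. Also $\mu=\sigma^2$. The divergence from the model $j=1$ is at most $n\theta=\frac12\log M$. □

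### Proof of Theorem 4

**Step I: Reduction to a unique solution.** Consider a 3-CNF formula with $m$ clauses, $N\le3m$ variables and $J\ge1$ solutions. We use the isolation lemma [22] in its standard form. If $2^{l-2}\le J\le2^{l-1}$, a pairwise independent hash into $\{0,1\}^l$ maps exactly one solution to zero with probability at least $1/8$.

A random affine Toeplitz map over $\mathbb F_2$ is such a hash. It is a convolution followed by a shift, so it has Boolean circuits of size $N(\log N)^{O(1)}$ [21]. Add one variable and its defining clauses for each gate, and require the outputs to be zero. The new formula has $m^{1+o(1)}$ clauses, each with at most three literals.

We can try every $l\le N+2$ a constant number of times and verify each answer. It therefore suffices to find the solution $z^*$ of a uniquely satisfiable formula of this size. Choose the least $n$ for which $k$ is at least the number of clauses, and repeat clauses until there are exactly $k$. Then $n\le m^{1/a_2+o(1)}$.

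**Step II: A regression model.** The construction is in the spirit of the exact cover reduction in [17]. Take orthonormal vectors $e_i$, one for each clause, and $e_{v,i}$, one for each variable $v$ of clause $i$. Let $i_v^+$ be the next clause containing $v$ in cyclic order. For each assignment $z$ to the variables of clause $i$ that satisfies it, put

$$x_{i,z}=e_i+\sum_{v\text{ in clause }i}z_v\,(e_{v,i}-e_{v,i_v^+}),\qquad y=\sum_{i=1}^ke_i.$$

For a standard Gaussian vector $\xi$, use the predictors $\langle\xi,x_{i,z}\rangle$ and the response $\langle\xi,y\rangle+\varepsilon$, with $\sigma=1$. Add independent standard normal predictors until there are $p$ in all. A sample can be generated in time $pn^{O(1)}$ without knowing $z^*$.

Let $S$ index the restrictions of $z^*$ to the clauses. Their vectors sum to $y$ by telescoping. So (1) holds with $\beta$ equal to the indicator of $S$.

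**Step III: The conditions hold.** There are at most $7k$ vectors $x_{i,z}$, each with squared norm at most 7. Hence $\Lambda_{\max}(\Sigma)\le49k\le M$, and also $\|\beta\|^2=k\le M$. The coordinates $e_i$ show that $\mu\ge1$.

Let $T$ be a competitor. If $T$ has no predictor for some clause, then $\Delta(T)\ge1$. Otherwise it has exactly one predictor per clause. By uniqueness of $z^*$, the corresponding assignments disagree on some variable $v$, and hence they disagree at two consecutive clauses $i$ and $i_v^+$.

Consider a linear combination of the vectors in $T$ with coefficients $b_1,\dots,b_k$. Its coordinate along $e_{v,i_v^+}$ equals $\pm b_l$ for some $l\in\{i,i_v^+\}$, and its coordinate along $e_l$ equals $b_l$. Its squared distance from $y$ is therefore at least $b_l^2+(1-b_l)^2\ge1/2$.

Thus $\tau\ge1/(2k)$. Since $kD=o(n)$ and $q=k$, Conditions 1–4 hold. Consistency along every sequence of models implies that the worst-case error over these formulas tends to zero. The assumed algorithm then recovers $S$, and hence $z^*$, in time $\exp\{O(n^b)\}\le\exp(m^{b/a_2+o(1)})$. □
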